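# THE ABSOLUTE ERROR OF LINEAR ARRANGEMENT: A CONDITIONAL THRESHOLD FOR GRAPHS AND OPTIMAL NP-HARDNESS FOR HYPERGRAPHS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Bhasker and Sahni showed that it is NP-hard to come within a fixed additive constant of an optimal linear arrangement. We ask how large the error must really be.

For $n$-vertex graphs, error $O(n^3/\sqrt{\log n})$ is attainable in polynomial time. We show that the exponent $1/2$ of the logarithm cannot be raised unless 3SAT with $m$ clauses can be solved in time $2^{O(m^{1-\delta})}$ for some $\delta>0$. Under the randomized form of this hypothesis, we also determine the exponent in the trade-off between time and error.

For hypergraphs with $n$ vertices and $k$ unit-weight nets, every arrangement costs less than $nk$. Starting from OpenAI's recent hardness theorem for uniform sparsest cut, we prove that it is NP-hard to distinguish optimum at most $\varepsilon nk$ from optimum at least $(1-\varepsilon)nk$.

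**Keywords and Phrases**

Linear arrangement, absolute approximation, hardness of approximation, dense graphs, hypergraphs.

## 1 INTRODUCTION

An instance of *Hypergraph Optimal Linear Arrangement* (HOLA) consists of $n$ vertices and a list $S_1,\dots,S_k$ of vertex sets, called *nets*. Here all nets have weight one, and a net may be repeated. An *arrangement* is a bijection $\sigma$ from the vertices to $\{1,\dots,n\}$, and its cost is

$$cost(\sigma)=\sum_{i=1}^k\ \max_{u,v\in S_i}|\sigma(u)-\sigma(v)|.$$

We write OPT for the least cost. *Optimal Linear Arrangement* (OLA) is the case in which the nets are the edges of a simple graph.

OLA is NP-hard [GARE76]. Theorem 2.1 of Bhasker and Sahni [BHAS] states that it remains so when a fixed absolute error, or a fixed relative error, is allowed. Their argument takes disjoint copies of an instance. This proves the first assertion but not the second, since copying does not reduce a relative error.

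The relative error has since been studied extensively. Approximation schemes were excluded in [AMBU11], assuming that NP has no randomized subexponential algorithms. All constant ratios were excluded in [RAGH12] under the Small Set Expansion Hypothesis. Bonnet [BONN26], building on [OPEN26], recently proved that every constant ratio is NP-hard, even on cubic bipartite graphs. A ratio of $O(\sqrt{\log n}\log\log n)$ is attainable ([CHAR10], [FEIG07]).

Less is known about the absolute error. For graphs, error $\varepsilon n^3$ is attainable in polynomial time for each fixed $\varepsilon$ ([AROR02], [FRIE99]). The standard lower bound technique for dense problems blows up the vertices of a sparse $N$-vertex instance (see [FOTA16]). For OLA this gives a gap of order at most $n^3/N$, and so a time lower bound whose exponent is at most about $1/\varepsilon$. For hypergraphs, the closest result we know is Manurangsi's near-perfect gap for hypergraph bisection, which assumes the Small Set Expansion Hypothesis [MANU18].

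We first give a reduction to OLA whose gap has order $n^3/\sqrt N$ (Theorem 2.1). We match it with a deterministic algorithm that has error $O(n^3/\sqrt t)$ and runs in time $2^tn^{O(1)}$, for any $t\le n$ (Theorem 3.1). Both theorems are unconditional. They are tight against each other under the following hypothesis.

**Hypothesis H:** There is no $\delta>0$ for which a bounded-error randomized algorithm decides 3SAT with $m$ clauses in time $2^{O(m^{1-\delta})}$.

The Exponential Time Hypothesis has been reported false (see [TAN26]). The savings described there are polylogarithmic factors in the exponent, and we know of no algorithm that contradicts H. Under H, our results give the following.

- Polynomial time attains error $O(n^3/(\log n)^\alpha)$ if and only if $\alpha\le 1/2$.
- For $0<\alpha\le1$, error $O(n^{3-\alpha/2})$ is attainable in time $2^{O(n^\beta)}$ if and only if $\beta\ge\alpha$.

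In particular, under H, an error of $n^{5/2}$ does not permit any smaller power of $n$ in the exponent than the exact $2^n$ dynamic program of [BHAS].

For HOLA we obtain the best possible statement under P $\ne$ NP. For every fixed $\varepsilon>0$, it is NP-hard to distinguish $\mathrm{OPT}\le\varepsilon nk$ from $\mathrm{OPT}\ge(1-\varepsilon)nk$, even for nets of bounded size (Theorem 2.5). This excludes every constant ratio and every absolute error $(1-\varepsilon)nk$ at once. Graphs cannot exhibit such a gap, as a random arrangement of a graph has expected cost $(n+1)k/3$. Theorem 2.5 uses a lemma from the preprint [BONN26], which rests on the preprint [OPEN26]. Our results for graphs use neither.

Several ingredients are borrowed. Embeddings of $\ell_2$ in $\ell_1$ [FIGI77] were used in hardness reductions in [REGE06] and [BHAT19]. Padding an arrangement so that a single cut dominates its cost comes from [GARE76]. Nets resembling subcubes appear in [BANS09] and [MANU18], and powers of the sparsest cut instance appear in [BONN26]. Our analysis of the nets adapts Marton's coordinate-by-coordinate coupling [MART86]. The algorithm follows the sampling and linear programming plan of [AROR02].

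## 2 HARD APPROXIMATION PROBLEMS

**Definitions:** An algorithm has *absolute error* $f$ if it always returns an arrangement of cost at most $\mathrm{OPT}+f$. For a symmetric real matrix $A$ indexed by the vertices, let

$$cut_A(S)=\sum_{u\in S,\ v\notin S}A_{uv},\qquad cost_A(\sigma)=\sum_{i=1}^{n-1}cut_A(\{u:\sigma(u)\le i\}).$$

If $A$ is the adjacency matrix of a graph, then $cost_A$ is its OLA cost. □

### 2.1 Graphs

**Theorem 2.1:** There are constants $c>0$ and $C\in\mathbb N$ for which the following holds. From a 3CNF formula with $m$ clauses one can compute an integer $N\le m(\log m)^{O(1)}$ and, for any given $n\ge CN$, a simple $n$-vertex graph $G$ and an integer $T$ such that:

a) if the formula is satisfiable, then $\mathrm{OPT}(G)\le T$;

b) if it is not, then $\mathrm{OPT}(G)>T+cn^3/\sqrt N$.

The computation takes time polynomial in $m+n$. It is deterministic when $n\ge N^C$. For smaller $n$ it is randomized and fails with probability at most $1/3$.

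We start from a standard consequence of the short PCPs of [BENS08] and [DINU07] and the reductions of [PAPA91]. See, for example, the proof of Theorem 6.1 in the arXiv version of [FOTA16].

**Fact 2.2:** There are constants $d$ and $0<\gamma<1$ and a polynomial time reduction with the following property. It maps a 3CNF formula with $m$ clauses to an integer $\tau$ and a graph $\Gamma$ on $N\le m(\log m)^{O(1)}$ vertices, all of degree between $1$ and $d$. The maximum cut of $\Gamma$ is at least $\tau$ if the formula is satisfiable, and at most $(1-\gamma)\tau$ otherwise.

Let $E$ be the edge set of $\Gamma$. Some cut contains half the edges, so we may assume $\tau\ge|E|/2\ge N/4$. By taking disjoint copies, we may assume that $N$ exceeds any given constant. Put $\kappa=\sqrt{2/\pi}$.

**Lemma 2.3:** Fix $\eta>0$ and let $N$ be large. One can find in polynomial time $z^1,\dots,z^M\in\{-1,1\}^E$ such that

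$$\Big|\frac1M\sum_{j=1}^M|\langle z^j,v\rangle|-\kappa\|v\|_2\Big|\le\eta\sqrt N\qquad\text{for all }v\in\{-1,0,1\}^E.\tag{1}$$

This can be done deterministically with $M=N^{O(1)}$, or with failure probability at most $1/6$ and $M=O(N)$.

**Proof:** We claim that there is an integer $g\ge2$ such that every sum $Z$ of $s\ge g$ uniform, $g$-wise independent signs satisfies

$$\big|\,\mathbf E|Z|/\sqrt s-\kappa\,\big|\le\eta/(2\sqrt d).$$

Otherwise, take counterexamples with $g\to\infty$. Each moment of $Z/\sqrt s$ converges to the corresponding standard Gaussian moment, so these variables converge in distribution to a standard Gaussian. Their second moments equal $1$, so they are uniformly integrable. Hence $\mathbf E|Z|/\sqrt s\to\kappa$, a contradiction.

Let $z\in\{-1,1\}^E$ have uniform, $g$-wise independent coordinates. Since $|E|\le dN$, the claim gives

$$\big|\,\mathbf E|\langle z,v\rangle|-\kappa\|v\|_2\big|\le\eta\sqrt N/2$$

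whenever $v$ has at least $g$ nonzero entries. For the remaining $v$, both terms lie in $[0,\sqrt g]$, so the same bound holds for large $N$. For the deterministic version, list a $g$-wise independent sample space of size $|E|^{O(g)}$ [ALON86].

For the randomized version, choose all $M|E|$ signs independently. One sign changes the average in (1) by at most $2/M$. By McDiarmid's inequality, for fixed $v$ the average deviates from its mean by more than $\eta\sqrt N/2$ with probability at most $2e^{-\eta^2M/(8d)}$. There are at most $3^{dN}$ vectors $v$, so $M=O(N)$ suffices. □

**Proof of Theorem 2.1:** Put $\eta=\gamma/48$ and apply Fact 2.2 and Lemma 2.3.

*Step 1: A dense bilinear problem.* Orient the edges of $\Gamma$. For $x\in\{-1,1\}^N$ and $e=(i,i')$, let $v(x)_e=(x_i-x_{i'})/2$. Then $\|v(x)\|_2^2$ is the size of the cut defined by $x$. Define an $M\times N$ matrix by

$$W_{ji}=\frac1d\Big(\sum_{e\text{ leaving }i}z^j_e-\sum_{e\text{ entering }i}z^j_e\Big).$$

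Its entries lie in $[-1,1]$, and $(Wx)_j=(2/d)\langle z^j,v(x)\rangle$. A bilinear form on a product of cubes attains its maximum at corners, so

$$\Lambda:=\max_{x\in[-1,1]^N,\ y\in[-1,1]^M}\frac{y^{\mathsf T}Wx}{MN}=\frac2{dN}\max_{x\in\{-1,1\}^N}\frac1M\sum_j|\langle z^j,v(x)\rangle|.$$

Let $\Lambda_0=2\kappa\sqrt\tau/(dN)$, so that $\Lambda_0\ge\kappa/(d\sqrt N)$. The error in (1) contributes at most $2\eta/(d\sqrt N)\le3\eta\Lambda_0$ to $\Lambda$. Therefore

$$\Lambda\ge(1-3\eta)\Lambda_0\ \text{ if satisfiable},\qquad \Lambda\le(1-\gamma/2+3\eta)\Lambda_0\ \text{ otherwise}.\tag{2}$$

*Step 2: An arrangement problem with signed weights.* Let $a=\lfloor\eta n/(4N)\rfloor$ and $b=\lfloor\eta n/(4M)\rfloor$. Both are positive when $C$ is large. Among the $n$ vertices choose disjoint classes $X_i^+,X_i^-$ of size $a$ for $i\le N$, and $Y_j^+,Y_j^-$ of size $b$ for $j\le M$. At least $(1-\eta)n$ vertices remain; call them *padding*.

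For $u\in X_i^s$ and $v\in Y_j^{s'}$, put $Q_{uv}=Q_{vu}=ss'W_{ji}$. All other entries of $Q$ are zero. Given a vertex set $S$, define

$$x_i=\frac{|S\cap X_i^+|-|S\cap X_i^-|}{a},\qquad y_j=\frac{|S\cap Y_j^+|-|S\cap Y_j^-|}{b}.$$

Every row of $Q$ sums to zero, and so

$$cut_Q(S)=-\mathbf 1_S^{\mathsf T}Q\mathbf 1_S=-2ab\,y^{\mathsf T}Wx.$$

Put $U=2abMN\ge\eta^2n^2/32$. Then $|cut_Q(S)|\le U\Lambda$ for every $S$.

Take sign vectors $x,y$ attaining $\Lambda$. Place the classes $X_i^{x_i}$ and $Y_j^{y_j}$ first, then the padding, then the other classes. At least $(1-\eta)n$ prefixes have cut value $-U\Lambda$, and there are at most $\eta n$ other prefixes. Thus

$$-nU\Lambda\ \le\ \min_\sigma cost_Q(\sigma)\ \le\ -(1-2\eta)nU\Lambda.\tag{3}$$

*Step 3: A simple graph.* Let $P_{uv}=(1+Q_{uv})/2\in[0,1]$ for $u\ne v$, and let $P_{uu}=0$. We construct a graph $G$ whose adjacency matrix $A$ satisfies

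$$|cut_A(S)-cut_P(S)|\le\eta U\Lambda_0\qquad\text{for all }S.\tag{4}$$

The right side is $\Omega(n^2/\sqrt N)$.

Include each edge $uv$ independently with probability $P_{uv}$. By Hoeffding's inequality, a given cut deviates from its mean by more than $n^{3/2}$ with probability at most $2e^{-8n}$. For $n\ge CN$ and large $C$, a union bound gives (4) with probability at least $5/6$.

For the deterministic version, observe that $\mathbf E\operatorname{tr}(A-P)^4\le2n^3$. Indeed, a closed walk $u_1u_2u_3u_4$ has expected contribution zero unless $u_1=u_3$ or $u_2=u_4$. The method of conditional expectations finds, in polynomial time, a graph with $\operatorname{tr}(A-P)^4\le2n^3$. The operator norm of $A-P$ is then at most $(2n^3)^{1/4}$, so every cut deviates by at most $n^{7/4}$. This gives (4) for $n\ge N^C$.

*Step 4: The gap.* Every arrangement of the complete graph costs $(n^3-n)/6$. Put $K=(n^3-n)/12$. By (4),

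$$\big|cost_A(\sigma)-K-\tfrac12cost_Q(\sigma)\big|\le\eta nU\Lambda_0.$$

Together with (2) and (3), this yields

$$\mathrm{OPT}(G)\le K-\tfrac12(1-7\eta)\,nU\Lambda_0\qquad\text{if the formula is satisfiable},$$

$$\mathrm{OPT}(G)\ge K-\tfrac12(1-\gamma/2+5\eta)\,nU\Lambda_0\qquad\text{otherwise}.$$

The two bounds differ by $\gamma nU\Lambda_0/8=\Omega(n^3/\sqrt N)$. Take $T$ to be an integer that exceeds the first bound by at most $2$. □

**Corollary 2.4:** The following implications hold for OLA.

a) Let $\alpha>0$. A polynomial time algorithm with absolute error $O(n^3/(\log n)^\alpha)$ would solve 3SAT in time $2^{m^{1/(2\alpha)+o(1)}}$.

b) Let $0<\beta<\alpha\le1$. An algorithm with absolute error $O(n^{3-\alpha/2})$ and time $2^{O(n^\beta)}$ would solve 3SAT in randomized time $2^{m^{\beta/\alpha+o(1)}}$.

c) Let $0<\delta<2$. An algorithm that, given $\varepsilon$, has absolute error $\varepsilon n^3$ and time $2^{O(1/\varepsilon^{2-\delta})}n^{O(1)}$ would solve 3SAT in time $2^{m^{1-\delta/2+o(1)}}$.

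The reductions in a) and c) are deterministic.

**Proof:** An arrangement of $G$ with error at most $cn^3/\sqrt N$ decides the formula: compare its cost with $T+cn^3/\sqrt N$. Let $C'$ be a large constant. For a), take $n=2^{\lceil(C'N)^{1/(2\alpha)}\rceil}$, which is at least $N^C$. For b), take $n=\lceil(C'N)^{1/\alpha}\rceil$, which is at least $CN$. For c), take $n=N^C$ and $\varepsilon=1/\lceil\sqrt N/c\rceil$. In each case the error is small enough, and $N\le m^{1+o(1)}$ gives the stated time. □

The same graphs serve for maximum cut. Replace $y$ by $-y$ in Step 2 and divide the padding evenly. This shows that $\max_S cut_P(S)=\frac12\lfloor n^2/4\rfloor+\frac12U\Lambda$. By (2) and (4), part c) also holds for maximum cut with absolute error $\varepsilon n^2$. So, under H, the power $2$ in the $2^{O(1/\varepsilon^2)}$ bound of [MATH08] is optimal.

### 2.2 Hypergraphs

**Theorem 2.5:** Fix $0<\varepsilon<1/2$. For HOLA instances with $n$ vertices and $k$ unit-weight nets, it is NP-hard to distinguish $\mathrm{OPT}\le\varepsilon nk$ from $\mathrm{OPT}\ge(1-\varepsilon)nk$. This holds even when net sizes are bounded by a constant depending only on $\varepsilon$.

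It follows that absolute error $(1-\varepsilon)nk$ is NP-hard for every fixed $0<\varepsilon<1$, whereas any arrangement at all has error below $nk$. The proof uses the following result.

**Fact 2.6** ([BONN26, Lemma 3], derived from [OPEN26]): For each fixed integer $h\ge1$, a polynomial time reduction maps a 3CNF formula to a graph $J$ with $\nu\ge2$ vertices and nonnegative rational edge weights. The total weight is bounded by a constant depending only on $h$. If the formula is satisfiable, some cut of weight at most $1$ has at least $\nu/40000$ vertices on each side. Otherwise, every vertex set $S$ has cut weight at least $h|S|(\nu-|S|)/\nu^2$.

We first bound the weighted degrees. Below, $\mu$ is the uniform distribution on $\Omega$.

**Lemma 2.7:** For each fixed integer $h\ge2$ there are an integer $q\ge1$ and a polynomial time reduction from 3SAT to weighted graphs $(\Omega,w)$, with all weighted degrees at most $q/|\Omega|$, such that:

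a) if the formula is satisfiable, some $X\subseteq\Omega$ has $cut_w(X)\le1$ and $1/80000\le\mu(X)\le1-1/80000$;

b) otherwise, $cut_w(S)\ge h\mu(S)(1-\mu(S))-1$ for every $S\subseteq\Omega$.

**Proof:** Apply Fact 2.6 with $2h$ in place of $h$. Let the integer constant $W_0$ bound the total weight, and put $R=h(2W_0+1)$. Replace each vertex $v$, of weighted degree $\deg(v)$, by $c_v=R+\lceil\nu\deg(v)\rceil$ copies. Spread the weight of each edge $uv$ evenly over the $c_uc_v$ pairs of copies.

The set $\Omega$ of copies satisfies $R\nu\le|\Omega|\le(1+1/h)R\nu$. Each copy has degree at most $1/\nu\le2R/|\Omega|$, so we take $q=2R$. For a), take all copies of one side of the given cut.

For b), let $s_v$ be the fraction of the copies of $v$ that lie in $S$, and let $\bar s$ be the average of the $s_v$. Then $|\bar s-\mu(S)|\le1/h$. Form a random set $S'$ of vertices of $J$ by including each $v$ independently with probability $s_v$. Its expected cut weight is $cut_w(S)$. The fraction $|S'|/\nu$ has mean $\bar s$ and variance at most $\bar s(1-\bar s)/\nu$. Hence

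$$cut_w(S)\ge2h(1-1/\nu)\,\bar s(1-\bar s)\ge h\bar s(1-\bar s)\ge h\mu(S)(1-\mu(S))-1.\qquad\square$$

Put $\zeta=1/(hq)$. Define a random pair $(x,x')\in\Omega^2$ by giving each ordered pair $(u,v)$ with $u\ne v$ probability $\zeta w_{uv}$. Put the remaining probability on the diagonal so that $x$ is uniform; the degree bound makes this possible. For an integer $L$, a *draw* consists of such a pair together with $L$ independent uniform elements of $\Omega$, called *spares*.

In the unsatisfiable case, choosing suitably between $x$ and $x'$ nearly suffices to produce any distribution close to uniform. To state this, let $D(\rho)=\sum_u\rho(u)\ln(\rho(u)/\mu(u))$.

**Lemma 2.8:** Suppose that the inequality in Lemma 2.7 b) holds. Let $\rho$ be a distribution on $\Omega$ and let $\theta>0$. There is a randomized rule that turns a draw into an element $y$ with distribution $\rho$, such that:

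a) $\Pr[y\notin\{x,x'\}]\le qD(\rho)+\zeta$;

b) if $\rho\le\mu/\theta$ pointwise, then $y$ is one of the elements of the draw except with probability at most $1/(\theta L)$.

**Proof:** Build a network on $\Omega$ with an additional source and sink. Give the arc $(u,v)$ capacity $\zeta w_{uv}$. Join the source to $u$ with capacity $(\mu(u)-\rho(u))_+$, and join $u$ to the sink with capacity $(\rho(u)-\mu(u))_+$. Let $f$ be a maximum flow, and let $\Delta$ be the total unused capacity at the source. By the max-flow min-cut theorem,

$$\Delta=\max_{S\subseteq\Omega}\big(\mu(S)-\rho(S)-\zeta\,cut_w(S)\big).$$

Fix $S$ and write $s=\mu(S)$. Apply the entropy inequality $\mathbf E_\rho g\le D(\rho)+\ln\mathbf E_\mu e^g$ to $g=(s-\mathbf 1_S)/q$. Since $e^z\le1+z+z^2$ for $|z|\le1$, we obtain

$$s-\rho(S)\le qD(\rho)+s(1-s)/q.$$

By assumption, $\zeta\,cut_w(S)\ge s(1-s)/q-\zeta$. Therefore $\Delta\le qD(\rho)+\zeta$.

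The rule has two stages. If $x\ne x'$, set $y'=x'$ with probability $f(x,x')/(\zeta w_{xx'})$. In all other cases set $y'=x$. By conservation of flow, $y'$ has distribution

$$\rho'(u)=\mu(u)-f(\text{source},u)+f(u,\text{sink}).$$

Its total variation distance from $\rho$ is $\Delta$.

Next, set $y=y'$ with probability $\min\{1,\rho(y')/\rho'(y')\}$. Otherwise redraw $y$ from $\xi=(\rho-\rho')_+/\Delta$. A redraw occurs with probability $\Delta$, and $y$ has distribution $\rho$. This proves a).

If $\rho\le\mu/\theta$, perform the redraw by scanning the spares. Accept a spare $u$ with probability $\theta(\rho(u)-\rho'(u))_+/\mu(u)\le1$. Return the first accepted spare, or a fresh sample from $\xi$ if there is none. The result has distribution $\xi$, and each spare is accepted with probability $\theta\Delta$. A fresh sample is therefore needed with probability $\Delta(1-\theta\Delta)^L\le1/(\theta L)$. □

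**Proof of Theorem 2.5:** Fix a rational $0<\delta\le\varepsilon/7$ and put $B=\lceil3(1+\ln(1/\delta))/\delta\rceil$. Let $h\ge1/\delta$ be an integer, to be chosen large in terms of $\delta$. Apply Lemma 2.7 and set

$$\ell=hq^2,\qquad r=Bq,\qquad\theta=\delta^2/(3\ell),\qquad L=\lceil3\ell/(\theta\delta)\rceil.$$

All of these are constants, and $\zeta\ell=q$.

The vertex set is $\Omega^\ell$, so $n=|\Omega|^\ell\ge1/\delta$. A random net is generated by $\ell$ independent draws, the $i$th having pair $(x_i,x_i')$. The net consists of all $y\in\Omega^\ell$ such that:

- $y_i$ is an element of the $i$th draw for every $i$;
- $y_i\in\{x_i,x_i'\}$ for all but at most $r$ indices $i$.

A net has at most $(L+2)^\ell$ vertices.

*Satisfiable case.* Order the vertices by $g(y)=|\{i:y_i\in X\}|$. For uniform $y$, this is a binomial variable whose success probability is bounded away from $0$ and $1$. Hence each value of $g$ is taken by at most $C_0n/\sqrt\ell$ vertices, where $C_0$ is an absolute constant.

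Let $Z$ count the pairs $(x_i,x_i')$ separated by $X$. Then $\mathbf EZ\le2\zeta\ell=2q$. Every $y$ in the net satisfies $|g(y)-g(x_1,\dots,x_\ell)|\le Z+r$. The expected span of the net is thus at most

$$(4q+2Bq+1)\frac{C_0n}{q\sqrt h}\le\frac{(2B+5)C_0}{\sqrt h}\,n.$$

Since $B$ depends only on $\delta$, we can choose $h$ so that this is at most $\delta n$.

*Unsatisfiable case.* Let $F\subseteq\Omega^\ell$ have at least $\delta n$ elements. We show that the random net misses $F$ with probability at most $\delta$.

Generate $y_1,\dots,y_\ell$ in order. At step $i$, let $\rho_i$ be the distribution of the $i$th coordinate of a uniform element of $F$, conditioned on its first coordinates being $y_1,\dots,y_{i-1}$. Obtain $y_i$ by applying Lemma 2.8 to $\rho_i$ and the $i$th draw, which is independent of the earlier steps. Then $y$ is uniform on $F$. The chain rule for relative entropy gives

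$$\sum_i\mathbf E\,D(\rho_i)=\ln(n/|F|)\le\ln(1/\delta).$$

Call a prefix *thin* if less than a fraction $\theta$ of its completions lie in $F$. If $(y_1,\dots,y_{i-1})$ is not thin, then $\rho_i\le\mu/\theta$. The vertex $y$ lies in the net unless one of three events occurs.

1. More than $r$ indices have $y_i\notin\{x_i,x_i'\}$. By Lemma 2.8 a), the expected number of such indices is at most $q\ln(1/\delta)+q$. By Markov's inequality, this event has probability at most $\delta/3$.
2. Some proper prefix of $y$ is thin. For each length, at most $\theta n$ elements of $F$ have a thin prefix of that length. This event has probability at most $\ell\theta/\delta=\delta/3$.
3. For some $i$, the preceding prefix is not thin but $y_i$ is outside the $i$th draw. By Lemma 2.8 b), this has probability at most $\ell/(\theta L)\le\delta/3$.

So the net meets $F$ with probability at least $1-\delta$.

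*Unit weights.* The $\ell$ draws have $K=|\Omega|^{\ell(L+2)}$ outcomes. This number is polynomial, and the outcome probabilities are rational and computable in polynomial time. List the net of an outcome of probability $p$ exactly $\lceil pK/\delta\rceil$ times. The list has polynomial length $k\ge K/\delta$. The average over the list of any $[0,1]$-valued function of the net exceeds its expectation by at most $\delta$.

In the satisfiable case, therefore, $\mathrm{OPT}\le2\delta nk\le\varepsilon nk$. In the unsatisfiable case, consider any arrangement. Its first $\lceil\delta n\rceil$ vertices are missed by at most $2\delta k$ nets, and so are its last $\lceil\delta n\rceil$ vertices. At least $(1-4\delta)k$ nets then have span at least $n-2\lceil\delta n\rceil+1\ge(1-3\delta)n$. Hence $\mathrm{OPT}\ge(1-7\delta)nk\ge(1-\varepsilon)nk$. □

## 3 NEAR-OPTIMAL SOLUTIONS

We now give the algorithm that matches Theorem 2.1. It guesses only one bit about the position of each sampled vertex, which keeps logarithmic factors out of the exponent.

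**Theorem 3.1:** Given an $n$-vertex graph and an integer $1\le t\le n$, one can deterministically find an arrangement of cost at most $\mathrm{OPT}+21n^3/\sqrt t$ in time $2^tn^{O(1)}$.

**Proof:** Assume $n\ge2$ and let $A$ be the adjacency matrix. A *fractional arrangement* is a doubly stochastic matrix $x=(x_{up})$, with rows indexed by vertices and columns by positions. Define

$$\phi^x_u(p)=\frac1{n^2}\sum_{v,p'}A_{uv}x_{vp'}|p-p'|,\qquad cost(x)=\frac{n^2}2\sum_{u,p}x_{up}\phi^x_u(p).$$

For a permutation matrix this is the usual cost. For an array $\psi=(\psi_u(p))$, put $\|\psi\|=\frac1n\sum_u\max_p|\psi_u(p)|$. Let $\sigma^*$ be an optimal arrangement and let $\phi^*$ be its array.

*Step 1: Guessing $\phi^*$.* Take a prime $P\in[n^2,2n^2]$ and a uniformly random polynomial of degree at most $3$ over $\mathbb F_P$. Reduce its values at $1,\dots,t$ modulo $n$ to obtain vertices $v_1,\dots,v_t$. These are 4-wise independent, and each is within total variation distance $1/n\le1/t$ of uniform. Writing $[\cdot]$ for an indicator, let

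$$b_j=[\sigma^*(v_j)\le jn/t],\qquad\psi_u(p)=\frac1t\sum_{j=1}^tA_{uv_j}\big|[p\le jn/t]-b_j\big|.$$

The number of thresholds $jn/t$ that separate positions $p$ and $p'$ is within $1$ of $t|p-p'|/n$. Hence $|\mathbf E\psi_u(p)-\phi^*_u(p)|\le2/t$.

We need a maximal inequality for $t$ centered, 4-wise independent variables in $[-1,1]$. A sum of $s$ of them has fourth moment at most $3s^2$. There are at most $t/2^i$ dyadic blocks of length $2^i$, so the largest absolute sum over such a block has expectation at most $(3t2^i)^{1/4}$. An initial segment is a disjoint union of dyadic blocks of different lengths. The largest absolute partial sum therefore has expectation at most

$$\sum_{2^i\le t}(3t2^i)^{1/4}\le9\sqrt t.$$

For each $p$, the quantity $t\psi_u(p)$ is an initial partial sum of the variables $A_{uv_j}b_j$ plus a final partial sum of the variables $A_{uv_j}(1-b_j)$. Center both sequences and apply the inequality to each. This gives

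$$\mathbf E\|\psi-\phi^*\|\le18/\sqrt t+2/t\le20/\sqrt t.$$

We enumerate all $P^4$ polynomials and all $2^t$ bit strings $b$. At least one resulting array satisfies $\|\psi-\phi^*\|\le20/\sqrt t$. We perform the next two steps for every array and return the best arrangement found.

*Step 2: A linear program.* Over fractional arrangements $x$, minimize

$$\Phi(x)=\frac1n\sum_{u,p}x_{up}\psi_u(p)+\|\phi^x-\psi\|.$$

As $\phi^x$ is linear in $x$, this is a linear program of polynomial size. The rows of $x$ sum to one, so

$$\frac{2\,cost(x)}{n^3}\le\Phi(x)\le\frac{2\,cost(x)}{n^3}+2\|\phi^x-\psi\|.$$

For the good guess, comparison with $\sigma^*$ shows that the minimizer satisfies $cost(x)\le\mathrm{OPT}+20n^3/\sqrt t$.

*Step 3: Rounding.* Choose a position $p_u$ for each vertex independently, according to row $u$ of $x$. Let $\sigma$ sort the vertices by $p_u$, and put $N_i=|\{u:p_u\le i\}|$. The sets $\{u:p_u\le i\}$ and $\{u:\sigma(u)\le i\}$ are nested, so

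$$\sum_u|\sigma(u)-p_u|=\sum_i|N_i-i|.$$

Use the triangle inequality and $|z|\le z^2/\sqrt n+\sqrt n/4$ to obtain

$$cost(\sigma)\le\sum_{u<v}A_{uv}|p_u-p_v|+n\sum_{i=1}^n\Big(\frac{(N_i-i)^2}{\sqrt n}+\frac{\sqrt n}4\Big).$$

Each $N_i$ has mean $i$ and variance at most $n/4$. The right side thus has expectation at most $cost(x)+n^{5/2}/2$. Its conditional expectations are computable in polynomial time, so we can fix the $p_u$ one at a time without increasing its expectation. Finally, $n^{5/2}\le n^3/\sqrt t$. □

Taking $t=\lceil\log_2n\rceil$ gives error $O(n^3/\sqrt{\log n})$ in polynomial time. Taking $t=\lceil n^\alpha\rceil$ gives error $O(n^{3-\alpha/2})$ in time $2^{O(n^\alpha)}$. Together with Corollary 2.4, these prove the two consequences of Hypothesis H listed in §1.

## 4 CONCLUSIONS

Under Hypothesis H, the best polynomial time absolute error for OLA is $n^3/\sqrt{\log n}$, in the sense that no higher power of the logarithm is possible. For HOLA, given Fact 2.6 and P $\ne$ NP, no polynomial time algorithm improves the trivial error bound $nk$ by a constant factor. We have not improved the known hardness of the approximation *ratio* for graphs. It also remains open whether the threshold for graphs follows from a hypothesis weaker than H.

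## 5 REFERENCES

ALON86 Alon N., L. Babai and A. Itai, *A Fast and Simple Randomized Parallel Algorithm for the Maximal Independent Set Problem*, J. Algorithms, 7, 1986.

AMBU11 Ambühl C., M. Mastrolilli and O. Svensson, *Inapproximability Results for Maximum Edge Biclique, Minimum Linear Arrangement, and Sparsest Cut*, SIAM J. Computing, 40, 2011.

AROR02 Arora S., A. Frieze and H. Kaplan, *A New Rounding Procedure for the Assignment Problem with Applications to Dense Graph Arrangement Problems*, Math. Programming, 92, 2002.

BANS09 Bansal N. and S. Khot, *Optimal Long Code Test with One Free Bit*, Proc. FOCS, 2009.

BENS08 Ben-Sasson E. and M. Sudan, *Short PCPs with Polylog Query Complexity*, SIAM J. Computing, 38, 2008.

BHAS Bhasker J. and S. Sahni, *Optimal Linear Arrangement of Circuit Components*, University of Minnesota.

BHAT19 Bhattiprolu V., M. Ghosh, V. Guruswami, E. Lee and M. Tulsiani, *Approximability of p→q Matrix Norms: Generalized Krivine Rounding and Hypercontractive Hardness*, Proc. SODA, 2019.

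BONN26 Bonnet É., *Constant-Factor Hardness of Treewidth and Related Parameters*, arXiv:2612.04558, 2026.

CHAR10 Charikar M., M. Hajiaghayi, H. Karloff and S. Rao, *ℓ₂² Spreading Metrics for Vertex Ordering Problems*, Algorithmica, 56, 2010.

DINU07 Dinur I., *The PCP Theorem by Gap Amplification*, J. ACM, 54, 2007.

FEIG07 Feige U. and J.R. Lee, *An Improved Approximation Ratio for the Minimum Linear Arrangement Problem*, Information Processing Letters, 101, 2007.

FIGI77 Figiel T., J. Lindenstrauss and V. Milman, *The Dimension of Almost Spherical Sections of Convex Bodies*, Acta Math., 139, 1977.

FOTA16 Fotakis D., M. Lampis and V.Th. Paschos, *Sub-exponential Approximation Schemes for CSPs: from Dense to Almost Sparse*, Proc. STACS, 2016; arXiv:1507.04391.

FRIE99 Frieze A. and R. Kannan, *Quick Approximation to Matrices and Applications*, Combinatorica, 19, 1999.

GARE76 Garey M.R., D.S. Johnson and L. Stockmeyer, *Some Simplified NP-Complete Graph Problems*, Theoretical Computer Science, 1, 1976.

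MANU18 Manurangsi P., *Inapproximability of Maximum Biclique Problems, Minimum k-Cut and Densest At-Least-k-Subgraph from the Small Set Expansion Hypothesis*, Algorithms, 11, 2018.

MART86 Marton K., *A Simple Proof of the Blowing-Up Lemma*, IEEE Trans. Information Theory, 32, 1986.

MATH08 Mathieu C. and W. Schudy, *Yet Another Algorithm for Dense Max Cut: Go Greedy*, Proc. SODA, 2008.

OPEN26 OpenAI, *Constant-Factor Hardness of Uniform Sparsest Cut*, preprint, github.com/openai/math, September 2026.

PAPA91 Papadimitriou C.H. and M. Yannakakis, *Optimization, Approximation, and Complexity Classes*, J. Computer and System Sciences, 43, 1991.

RAGH12 Raghavendra P., D. Steurer and M. Tulsiani, *Reductions Between Expansion Problems*, Proc. CCC, 2012.

REGE06 Regev O. and R. Rosen, *Lattice Problems and Norm Embeddings*, Proc. STOC, 2006.

TAN26 Tan J., *Subexponential Algorithms for Vertex-Ordering Problems*, arXiv:2612.48266.
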